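# Purity Meets Photon Loss: Sharp Rates for Homodyne Tomography of Typical Wavefunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Photon loss blurs the Wigner function, and in the worst case undoing the blur takes exponentially many shots, even for a pure state. We determine the cost for a typical pure state. The target is Haar-random among single-mode wavefunctions with fewer than $d$ photons, with $d$ large. The transmissivity $\eta\in(0,1)$ is fixed and known, and may lie below $1/2$. For every fixed $\delta>0$ and $n\ge d^{3/2+\delta}$ homodyne shots, we prove that the optimal mean infidelity has order $d^{3/2}\log d/n$. Only the constants depend on $\eta$, and choosing phases adaptively does not improve the order. For polynomially many shots, $\sqrt d$ phases are necessary and sufficient up to logarithmic factors. Over all quantum measurements of the lossy copies, the optimal order is $d\log d/n$ for $n\ge d^{1+\delta}$, and heterodyne detection attains it. For typical targets, we also bound the infidelity by the max-sliced Wasserstein distance between lossy slices, with a constant polynomial in $d$.

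## 1 Introduction

Homodyne tomography reconstructs a state of light from the distributions of its quadratures (Lvovsky & Raymer, 2009). Every experiment has a limited number of shots, uses a limited number of phases, and loses photons. Loss convolves each distribution with a Gaussian, so reconstruction contains a severely ill-posed deconvolution. Unbiased pattern-function estimators require transmissivity $\eta>1/2$ (D'Ariano et al., 1995), and the known rates over classes of mixed states are slower than parametric (Butucea et al., 2007; Aubry et al., 2009; Lounici et al., 2015).

Kajisa (2026a) proposed to overcome scarce and noisy data by imposing purity. That work fits a neural wavefunction with the max-sliced Wasserstein-1 loss and observes numerically that interference fringes survive strong loss with only six phases. Its theorem concerns exact lossless distributions at all phases, and it leaves a fidelity guarantee open. A sequel bounds the infidelity near the target, still without loss or sampling error (Kajisa, 2026b). Optimal rates for pure states are known for arbitrary measurements of lossless copies (Bruß & Macchiavello, 1999; Mele et al., 2024). These results leave open the question behind the experiments: how many shots and how many phases does a pure state need when photons are lost?

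**Contributions.** We answer this question for Haar-random single-mode states with fewer than $d$ photons, for large $d$ and any fixed, known $\eta\in(0,1)$.

1° **The Sharp Homodyne Rate.** For $n\ge d^{3/2+\delta}$ shots, the optimal mean infidelity has order $d^{3/2}\log d/n$, even with adaptive phases. The rate is parametric, and its order does not change at $\eta=1/2$.

2° **The Number of Phases.** When $n$ is also polynomial in $d$, $O(\sqrt{d\log d})$ equally spaced phases attain this rate. With fewer than $c\sqrt d/(\log d)^{3/2}$ phases, every method fails. General mixed states need $d$ phases even with exact data (Leonhardt & Munroe, 1996).

3° **The Quantum Limit under Loss.** For $n\ge d^{1+\delta}$, the optimum over all measurements, including collective ones, has order $d\log d/n$, and heterodyne detection attains it. Loss therefore costs a factor $\log d$, and using homodyne detection costs a further factor $\sqrt d$.

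4° **Fidelity from the Wasserstein Loss.** For typical targets, the infidelity of every pure state with the same cutoff is at most $Cd^{3+\delta}$ times the squared max-sliced distance between the lossy slices.

Several ingredients have precedents. Estimating local products and then synchronizing their phases is an established method in phase retrieval (Alexeev et al., 2014; Perlmutter et al., 2019). Grohs & Rathmair (2019) relate the stability of unblurred Gabor phase retrieval to connectivity in phase space. The logarithm is that of planar phase fluctuations and effective resistance (Mermin & Wagner, 1966; Barooah & Hespanha, 2007; Abbe et al., 2018). We also use Taylor debiasing with sample splitting (Nemirovski, 2000), angular sampling as in computed tomography (Natterer, 1986), the van Trees argument (Gill & Levit, 1995), and purification bounds on Fisher information (Escher et al., 2011). The new steps are a nonlinear inverse of the loss that amplifies noise by a bounded factor on average, and information bounds for a family of unitary deformations that loss hides.

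## 2 Preliminaries and Main Results

### 2.1 Wigner function and photon loss

Let $\hat a$ be the annihilation operator, $|m\rangle$ the number states, $D(\zeta)=e^{\zeta\hat a^\dagger-\bar\zeta\hat a}$, and $|z\rangle=D(z)|0\rangle$ for $z\in\mathbb C$. Integrals over $\mathbb C$ use area measure. Put $\chi_A(\zeta)=\operatorname{tr}AD(\zeta)$, so that $A=\pi^{-1}\int\chi_A(\zeta)D(-\zeta)\,d\zeta$ weakly. For $\rho=|\psi\rangle\langle\psi|$, the blurred Wigner function is

$$W^\tau_\psi(y)=\frac1{\pi^2}\int\chi_\rho(\zeta)\,e^{-\tau|\zeta|^2}e^{-2i\operatorname{Im}(\zeta\bar y)}\,d\zeta. \tag{1}$$

At $\tau=1/2$ it is the Husimi function $|\langle y|\psi\rangle|^2/\pi$. Larger $\tau$ convolves this with a Gaussian.

The loss channel $\mathcal N_\eta$ mixes the mode with vacuum on a beam splitter of transmissivity $\eta$ and discards the second output. Let $Q_\theta=(e^{-i\theta}\hat a+e^{i\theta}\hat a^\dagger)/\sqrt2$. After rescaling by $\eta^{-1/2}$, a homodyne outcome at phase $\theta$ has the density

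$$p_{\psi,\theta}(x)=\langle\psi|G_\sigma(Q_\theta-x)|\psi\rangle,\qquad \sigma^2=\frac{1-\eta}{2\eta}, \tag{2}$$

where $G_\sigma$ is the centered Gaussian density of variance $\sigma^2$. We call it a *lossy slice*. This is the noise model of Kajisa (2026a), without binning. A heterodyne outcome, rescaled in the same way, has density $W_\psi^{1/\eta-1/2}$.

### 2.2 Tomography of typical wavefunctions

Let $\mathcal H_d=\operatorname{span}\{|0\rangle,\dots,|d-1\rangle\}$, with orthogonal projection $P_d$. The infidelity of two unit vectors is $\ell(\phi,\psi)=1-|\langle\phi|\psi\rangle|^2$.

**Definition 2.1 (Strategies and risk).** A *strategy* with $n$ shots performs an arbitrary measurement on $\mathcal N_\eta(\rho)^{\otimes n}$ and outputs a unit vector $\hat\psi$. It may use $d$ and $\eta$. A *homodyne strategy* measures one quadrature of each copy, at a phase that may depend on earlier outcomes and on independent randomness. The *risk* is $\mathbb E\,\ell(\hat\psi,\psi)$, where $\psi$ is uniform on the unit sphere of $\mathcal H_d$.

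**Remark 2.2.** Some restriction to typical states is unavoidable. The normalized cat states $|\alpha\rangle\pm|-\alpha\rangle$ with $\alpha^2=d/4$ are orthogonal and lie within $e^{-cd}$ of $\mathcal H_d$. Loss multiplies their coherence by $e^{-2(1-\eta)\alpha^2}$, so distinguishing them takes exponentially many copies.

### 2.3 Main results

Fix $\eta\in(0,1)$ and $\delta>0$. Throughout, $c,C,d_0$ are positive constants depending only on $\eta$ and $\delta$, and $d\ge d_0$.

**Theorem 2.3 (Homodyne rate).**

*(a) Let $n\ge d^{3/2+\delta}$ and $N\ge C\sqrt{(d+\log n)\log n}$. There is a homodyne strategy that draws each phase uniformly from $\{j\pi/N:0\le j<N\}$ and has risk at most $Cd^{3/2}\log d/n$.*

*(b) For every $n$, every homodyne strategy has risk at least $c\min\{1,d^{3/2}\log d/n\}$.*

**Theorem 2.4 (Number of phases).** *Let $n\ge d$. A homodyne strategy that never uses more than $c\sqrt d/(\log n)^{3/2}$ distinct phases has risk at least $1/2$.*

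**Theorem 2.5 (Quantum limit).**

*(a) For $n\ge d^{1+\delta}$, there is a strategy using only heterodyne detection whose risk is at most $Cd\log d/n$.*

*(b) For every $n$, every strategy has risk at least $c\min\{1,d\log d/n\}$.*

**Theorem 2.6 (Fidelity from the loss).** *With probability at least $1-C/d$ over $\psi$, every unit vector $\phi\in\mathcal H_d$ satisfies*

$$\ell(\phi,\psi)\le Cd^{3+\delta}\,\sup_\theta \mathcal W_1(p_{\phi,\theta},p_{\psi,\theta})^2,$$

*where $\mathcal W_1$ is the Wasserstein-1 distance.*

**Remark 2.7.** For a target risk $\varepsilon\le d^{-\delta}$, the sample complexity is $\Theta(d^{3/2}\log d/\varepsilon)$ for homodyne detection and $\Theta(d\log d/\varepsilon)$ for general measurements. For a small constant risk, it is $d^{3/2+o(1)}$ and $d^{1+o(1)}$, respectively. Without loss, the optimal risk is $(d-1)/(n+d)$ (Bruß & Macchiavello, 1999). Theorem 2.4 describes a statistical obstruction, since two suitably chosen exact slices determine a pure state in $\mathcal H_d$ (Jaming, 2014).

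**Remark 2.8 (How purity is used).** We first recover $\langle z|\rho|w\rangle$ for nearby $z,w$. Its low-frequency part is estimated linearly. Its high-frequency part, which loss makes expensive to measure, depends weakly on matrix elements between more distant points. Purity expresses those as products and quotients of nearby ones, and the resulting equation is a contraction. The frequency cutoff therefore depends only on the local size of the Husimi function and need not grow with $n$. The local phases are then joined across a planar grid, which costs $\log d$. Unlike the fit of Kajisa (2026a), this method uses the value of $\eta$.

## 3 Conclusion and Open Problems

For typical pure states and fixed, known loss, we obtained matching rates for homodyne detection and for general measurements, and located the required number of phases up to logarithms. The upper bounds leave open the window between $d^{3/2}\log d$ and $d^{3/2+\delta}$ shots, and the corresponding window for heterodyne detection. We have not determined how the constants depend on $\eta$. It is also open whether minimizing a sliced Wasserstein loss attains the optimal rate.

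## A Proof of Main Results

Subscripts on constants indicate additional dependence. We write $\omega(v)=1+|v|$, so that $\omega(v+v')\le\omega(v)\omega(v')$. We realize $\psi=\xi/\|\xi\|$ with $\xi$ a standard complex Gaussian vector in $\mathcal H_d$. Then $\|\xi\|$ is independent of $\psi$.

### A.1 Phase-space estimates

Normal ordering and $\|\hat aP_d\|\le\sqrt d$ give, for real $\lambda$,

$$\langle\psi|e^{\lambda Q_\theta}|\psi\rangle\le e^{\lambda^2/4+|\lambda|\sqrt{2d}},\qquad\text{hence}\qquad\int_{|x|>\sqrt{2d}+t}p_{\psi,\theta}\le2e^{-\eta t^2}\quad(t\ge0). \tag{3}$$

The Poisson Chernoff bound and Mehler's formula with parameter $e^{-1/d}$ give

$$|\langle z|\psi\rangle|^2\le e^{-(|z|-\sqrt d)^2}\quad(|z|\ge\sqrt d),\qquad \sup_q\sum_{m<d}h_m(q)^2\le C\sqrt d, \tag{4}$$

where $h_m$ are the Hermite functions.

**Proposition A.1.** *With probability at least $1-Ce^{-c\sqrt d}$, for all $\theta$ we have $p_{\psi,\theta}\le C/\sqrt d$ on $\mathbb R$ and $p_{\psi,\theta}(x)\ge c/\sqrt d$ for $|x|\le1.2\sqrt d$. The variable $J=\max\{1,\sqrt d\sup_{\theta,x}p_{\psi,\theta}(x)\}$ satisfies $\mathbb EJ^p\le C_p$ for every $p$.*

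*Proof.* Put $B=P_dG_\sigma(Q_\theta-x)P_d$. Then $0\le B\le C$, and $\operatorname{tr}B\le C\sqrt d$ by (4).

The operator $\pi^{-1}\int_{|z|\le0.9\sqrt d}|z\rangle\langle z|\,dz$ is diagonal in the number basis, with eigenvalues $\mathbb P(\mathrm{Poisson}(0.81d)>m)$. Their sum over $m\ge d$ is bounded. Thus

$$\operatorname{tr}B\ge\frac1\pi\int_{|z|\le0.9\sqrt d}\langle z|G_\sigma(Q_\theta-x)|z\rangle\,dz-C.$$

The integrand is a fixed Gaussian in $x-\sqrt2\operatorname{Re}(ze^{-i\theta})$. Since $0.9\sqrt2>1.2$, we get $\operatorname{tr}B\ge c\sqrt d$ for $|x|\le1.2\sqrt d$.

By Bernstein's inequality, $\langle\xi|B|\xi\rangle$ deviates from $\operatorname{tr}B$ by any fixed multiple of $\sqrt d$ with probability at most $2e^{-c\sqrt d}$. Also $\|\xi\|^2\in[d/2,2d]$ except with probability $2e^{-cd}$. The slice is $Cd$-Lipschitz in $(\theta,x)$, so a union bound over a grid of mesh $d^{-2}$ proves the claims for $|x|\le2\sqrt d$. For larger $|x|$ the slice is at most $Ce^{-cd}$, by the first bound in (3). The moment bound follows because always $J\le C\sqrt d$. □

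Let $\Omega=\{|z|\le\sqrt d\}$.

**Proposition A.2.** *There are vectors $|\tilde z\rangle$, $z\in\Omega$, such that for $\phi\in\mathcal H_d$, $g\in L^2(\Omega)$, $w\in\mathbb C$ and every $q$,*

$$\phi=\int_\Omega\langle z|\phi\rangle|\tilde z\rangle\,dz,\qquad\Big\|\int_\Omega g(z)|\tilde z\rangle\,dz\Big\|\le C\|g\|_2,\qquad|\langle w|\tilde z\rangle|\le C_q\,\omega(w-z)^{-q}.$$

*Proof.* The operator $S=\pi^{-1}\int_\Omega|z\rangle\langle z|\,dz$ has eigenvalues $\mathbb P(\mathrm{Poisson}(d)>m)$, which lie in $[1/2,1]$ for $m<d$. Fix $h\in C_c^\infty(\mathbb R)$ with $h(t)=1/t$ on $[1/2,1]$, and put $|\tilde z\rangle=\pi^{-1}h(S)|z\rangle$. The first two claims follow.

For the third, embed the state space isometrically in $L^2(\mathbb C)$ by $\phi\mapsto\pi^{-1/2}\langle\cdot|\phi\rangle$. The projection $\Pi$ onto the range has a kernel of modulus $\pi^{-1}e^{-|u-u'|^2/2}$, and $S$ becomes $\Pi1_\Omega\Pi$. Let $X$ be multiplication by either real coordinate. Since $X$ commutes with $1_\Omega$, Schur's test shows that every $t$-derivative of $S_t=e^{itX}Se^{-itX}$ is bounded uniformly in $d$. Duhamel's formula gives $\|\partial_t^qe^{i\lambda S_t}\|\le C_q\omega(\lambda)^q$, so Fourier inversion gives $\|\partial_t^qh(S_t)\|\le C_q$.

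The image $k_z$ of $|z\rangle$ is a Gaussian bump centered at $z$, and

$$e^{it(X(w)-X(z))}\langle k_w,h(S)k_z\rangle=\big\langle e^{it(X-X(w))}k_w,\ h(S_t)\,e^{it(X-X(z))}k_z\big\rangle.$$

Differentiating $q$ times at $t=0$ proves the claim. □

Let $V$ be the square grid graph on $\{1,\dots,\lceil\sqrt d\rceil\}^2$. A radial map, bi-Lipschitz uniformly in $d$, takes the corresponding square onto $\Omega$. The images of the unit squares partition $\Omega$ into cells $\Omega_x$, $x\in V$. Each has diameter at most $C$ and contains a disc of fixed radius about a point $z_x$, with $|z_x-z_{x'}|\asymp|x-x'|$. Define

$$f(z)=\sqrt d\,\langle z|\psi\rangle,\qquad M_x=\sup_{\Omega_x}|f|,\qquad K(y)=\max\Big\{1,\ \max_{x\in V}\frac{M_x+M_x^{-1}}{\omega(y-z_x)}\Big\}.$$

Put $K_x=K(z_x)$ and $\bar K=\sup K$. The definition and Proposition A.2 give

$$K(y')\le K(y)\,\omega(y-y'),\qquad|f(y)|\le CK(y)\qquad(y,y'\in\mathbb C). \tag{5}$$

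**Proposition A.3.** *For every $p$ and all sufficiently large $d$, $\sup_y\mathbb EK(y)^p\le C_p$ and $\mathbb E\bar K^p\le C_pd$.*

*Proof.* We may take $p>2$ and bound maxima by sums. It then suffices to show $\mathbb EM_x^{\pm p}\le C_p$. The mean value inequality for Bargmann functions gives

$$|f(z)|^2\le C\int_{|u-z|\le1}|f(u)|^2\,du. \tag{6}$$

Each $f(u)$ has bounded moments, so the positive moments of $M_x$ are bounded.

Let $S_0=\int_{|z|\le c}|z\rangle\langle z|\,dz$, which is compact, injective and rotation invariant. Integrating $|f|^2$ over the disc about $z_x$ gives

$$M_x^2\ge\frac{cd}{\|\xi\|^2}\sum_j\lambda_j|\xi_j'|^2.$$

Here the $\xi'_j$ are independent standard complex Gaussians, and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $S_0^{1/2}\Pi_xS_0^{1/2}$, where $\Pi_x=D(z_x)^*P_dD(z_x)$.

We claim that for each $q$, $\lambda_q$ is bounded below uniformly in $x$ for large $d$. Otherwise take a sequence with $d\to\infty$ and $\lambda_q\to0$, and rotate so that $z_x=t\in[0,\sqrt d]$. If $t$ stays bounded, then $\Pi_x\to I$ strongly. If $t\to\infty$, then

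$$\Pi_x=\mathbf 1\{\hat a^\dagger\hat a+t(\hat a+\hat a^\dagger)+t^2<d\}\ \ge\ \mathbf 1_{(-1,0)}\big(\hat a+\hat a^\dagger+\hat a^\dagger\hat a/t\big).$$

The operators in parentheses converge to $\hat a+\hat a^\dagger$ on the common core of finite combinations of number states. Hence the last projection converges strongly to $\mathbf 1_{(-1,0)}(\hat a+\hat a^\dagger)$ (Reed & Simon, 1980, Theorems VIII.24–25). In either case, multiplying on both sides by $S_0^{1/2}$ gives norm convergence to an operator of infinite rank. This contradicts $\lambda_q\to0$.

Finally take $q>2p$. Then $\mathbb E(\sum_{j\le q}|\xi_j'|^2)^{-p}<\infty$, and Cauchy–Schwarz bounds $\mathbb EM_x^{-p}$. □

Fix $\tau\ge1$, depending only on $\eta$, and write $W=W_\psi^\tau$ and $b=16\tau$. Let $\Delta$ be the set of pairs $(z,w)$ lying in equal or adjacent cells, and let $\Delta_x$ consist of those with $z\in\Omega_x$. Fix a smooth function $\beta$ equal to $1$ on $|\zeta|\le1$ and to $0$ on $|\zeta|\ge2$. For $\Lambda\ge e$, put $R=2\sqrt{\log\Lambda}$. Let $\mathrm{Low}_\Lambda A$ have characteristic function $\beta(\zeta/R)\chi_A(\zeta)$, and set $\mathrm{High}_\Lambda A=A-\mathrm{Low}_\Lambda A$.

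**Proposition A.4.** *For $(z,w)\in\Delta$ there is a function $\Phi^\Lambda_{z,w}$, independent of $\psi$, such that for every $q$ and all $z',w'\in\Omega$,*

$$\langle z|\mathrm{Low}_\Lambda\rho|w\rangle=\int\Phi^\Lambda_{z,w}W,\qquad|\Phi^\Lambda_{z,w}(y)|\le C_q\Lambda^b\,\omega(y-z)^{-q}, \tag{7}$$

$$\big|\langle z|\mathrm{High}_\Lambda(|\tilde z'\rangle\langle\tilde w'|)|w\rangle\big|\le C_q\Lambda^{-1}\omega(z-z')^{-q}\,\omega(z'-w')^{-q}. \tag{8}$$

*Proof.* Up to a phase independent of $\zeta$,

$$\langle w|D(\zeta)|z\rangle=\exp\big(-|\zeta+z-w|^2/2+i\operatorname{Im}(\zeta\,\overline{(z+w)})\big).$$

By (1), the identity in (7) holds with

$$\Phi^\Lambda_{z,w}(y)=\frac1\pi\int\beta(\zeta/R)\,e^{\tau|\zeta|^2}e^{2i\operatorname{Im}(\zeta\bar y)}\,\overline{\langle w|D(\zeta)|z\rangle}\,d\zeta.$$

This integral oscillates at frequency $2y-z-w$. Each derivative of its amplitude has $L^1$ norm at most $C_qe^{4\tau R^2}=C_q\Lambda^b$. Integration by parts proves (7).

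With $|z'\rangle\langle w'|$ in place of $|\tilde z'\rangle\langle\tilde w'|$, the matrix element in (8) is

$$\frac1\pi\int(1-\beta(\zeta/R))\,\langle w'|D(\zeta)|z'\rangle\,\overline{\langle w|D(\zeta)|z\rangle}\,d\zeta.$$

The frequency is now $z'+w'-z-w$. The amplitude is supported on $|\zeta|\ge R$ and contains Gaussians centered at $w'-z'$ and at $w-z=O(1)$. Each of its derivatives therefore has $L^1$ norm at most $C_qe^{-R^2/4}\omega(z'-w')^{-2q}$. Integration by parts gives (8) for coherent states. Expanding $|\tilde z'\rangle=\pi^{-1}\int|u\rangle\langle u|\tilde z'\rangle\,du$, and likewise $|\tilde w'\rangle$, preserves the bound by Proposition A.2. □

### A.2 Inverting the loss

**Definition A.5.** A bounded random field $Y$ on $\mathbb C$ is an *observation of level $s$* if, conditionally on $\psi$, for all $y$, all $p\ge2$ and all complex $g\in L^1\cap L^2$,

$$|\mathbb EY(y)-dW(y)|\le\frac{s^2}d,\qquad\operatorname{Var}\int gY\le CJs^2\int|g|^2K^2,\qquad\|Y(y)-\mathbb EY(y)\|_{L^p}\le C_ps\sqrt J\,K(y). \tag{9}$$

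**Proposition A.6.** *There is an integer $k=k(\eta,\delta)$ such that, whenever $s\le d^{-\delta}$, one can compute an estimator of risk at most $Cs^2\log d$ from conditionally i.i.d. observations $Y_0,\dots,Y_k$ of level $s$.*

*Proof.* Put $r=s^{1/(20b)}$ and $\|Y\|_*=\max_x\int|Y(y)|\,\omega(y-z_x)^{-3}dy$. We work on the event

$$\bar K\le r^{-1/10},\qquad J\le r^{-1/10},\qquad\|Y_0-dW\|_*\le s^{1/2}. \tag{10}$$

Since $d\le s^{-1/\delta}$, Propositions A.1 and A.3 with a large $p$ show that the first two conditions fail with probability at most $s^2$. When they hold, (9) and Minkowski's inequality give, for a large fixed $p$,

$$\big(\mathbb E\|Y_i-dW\|_*^p\big)^{1/p}\le C_pd^{1/p}s\,r^{-1/5}\le s^{3/4}. \tag{11}$$

So (10) fails with probability at most $2s^2$. If the construction below is undefined, we output the vacuum. From now on we condition on $\psi$ and $Y_0$ satisfying (10).

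**Step 1: a pilot estimate.** Let $\mathcal X$ be the space of bounded complex Borel functions on $\Delta$ with the supremum norm, and put $|v|_x=\sup_{\Delta_x}|v|$. The unknown is $u^*(z,w)=f(z)\overline{f(w)}$. Proposition A.2 gives

$$d\cdot\rho=\iint_{\Omega^2}f(z')\overline{f(w')}\,|\tilde z'\rangle\langle\tilde w'|\,dz'dw'. \tag{12}$$

Set $u_0(z,w)=\int\Phi^{\Lambda}_{z,w}Y_0$ with $\Lambda=r^{-3}$. By (7), (8) and (12),

$$\|u_0-u^*\|\le Cr^3\sup_\Omega|f|^2+Cr^{-3b}s^{1/2}\le r^2. \tag{13}$$

Put $\hat M_x^2=\sup_{z\in\Omega_x}|u_0(z,z)|$. Choose an *anchor* $a_x\in\Omega_x$ with $|u_0(a_x,a_x)|\ge\hat M_x^2/2$, and define $\hat K$ from $\hat M$ as $K$ was defined from $M$. Since $M_x^2\ge r^{1/5}$, we have

$$|f(a_x)|\ge M_x/2,\qquad K/2\le\hat K\le2K.$$

Set $\Lambda_x=A_0\hat K_x^4$, where the constant $A_0$ is chosen below. Define $(\mathcal LY)(z,w)=\int\Phi^{\Lambda_x}_{z,w}Y$ on $\Delta_x$. Then

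$$\|\mathcal LY\|\le C\bar K^{4b}\|Y\|_*\le Cs^{-1/50}\|Y\|_*. \tag{14}$$

**Step 2: purity gives a contraction.** For each pair $x,x'$, fix a shortest grid path $x=x_0,\dots,x_m=x'$, and write $a_i=a_{x_i}$. For $z\in\Omega_x$ and $w\in\Omega_{x'}$, put

$$\mathcal C[u](z,w)=\frac{u(z,a_0)\,\prod_{i=1}^mu(a_{i-1},a_i)\;u(a_m,w)}{\prod_{i=0}^mu(a_i,a_i)}$$

if $m\le r^{-1/2}$, and $\mathcal C[u](z,w)=0$ otherwise. In the first case the product telescopes at $u^*$, giving $\mathcal C[u^*](z,w)=f(z)\overline{f(w)}$. On $\Delta_x$ define

$$\mathcal R[u](z,w)=\iint_{\Omega^2}\mathcal C[u](z',w')\,\langle z|\mathrm{High}_{\Lambda_x}(|\tilde z'\rangle\langle\tilde w'|)|w\rangle\,dz'dw'.$$

By (12),

$$u^*=v^*+\mathcal R[u^*],\qquad v^*=\mathcal L(dW)+\epsilon,\qquad\|\epsilon\|\le C_q\,r^{(q-2)/2}\sup_\Omega|f|^2\le s^2/d. \tag{15}$$

Here $\epsilon$ collects the pairs with $m>r^{-1/2}$, and we used (8) with a large $q$.

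Suppose $\|u-u^*\|<r$. We can write

$$\mathcal C[u](z,w)=\frac{u(z,a_0)}{\overline{f(a_0)}}\cdot\frac{u(a_m,w)}{f(a_m)}\cdot\frac{\prod_{i=1}^m(u/u^*)(a_{i-1},a_i)}{\prod_{i=0}^m(u/u^*)(a_i,a_i)}.$$

The first two factors are at most $2M_x$ and $2M_{x'}$ in modulus. Each ratio $u/u^*$ is within $4r\bar K^2\le4r^{4/5}$ of $1$, so the last factor is bounded. Hence $\mathcal C$ and $\mathcal R$ are holomorphic on this ball. Writing $\partial$ for the Fréchet derivative, the product rule gives

$$|\partial\mathcal C[u]v\,(z',w')|\le C\max_iK_{x_i}^4\sum_i|v|_{x_i},$$

where $(x_i)$ is now the path belonging to $(z',w')$.

Let $z\in\Omega_x$ and $\mu=\omega(z-z')\omega(z'-w')$. Every site of this path satisfies $\omega(x-x_i)\le C\mu$, and so $K_{x_i}\le C\mu K_x$ by (5). The last display is therefore at most $C\mu^7K_x^4\sum_{x'}\omega(x-x')^{-3}|v|_{x'}$. Integrating against (8) with $q=10$ yields

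$$|\partial\mathcal R[u]v|_x\le\frac C{A_0}\sum_{x'}\omega(x-x')^{-3}|v|_{x'}, \tag{16}$$

with $C$ independent of $A_0$. We have $\sum_{x'}\omega(x-x')^{-3}\le C$ and

$$\sum_{x'}\omega(x-x')^{-3}\omega(y-z_{x'})^{-3}\le C\omega(y-z_x)^{-3}\qquad(y\in\mathbb C).$$

Fix $A_0$ so large that $\partial\mathcal R[u]$ has norm at most $1/2$, both for the supremum norm and for every weighted norm $\max_x\omega(y-z_x)^3|v|_x$.

For $v$ in $\mathcal B=\{\|v-v^*\|<r/4\}$, the map $u\mapsto v+\mathcal R[u]$ is a contraction of the closed ball of radius $r/2$ about $u^*$. Let $T(v)$ be its fixed point. Iterating from $u_0$ computes $T(v)$ without knowledge of $\psi$. As a uniform limit of holomorphic maps, $T$ is holomorphic. Moreover $T(v^*)=u^*$ and $\partial T=(I-\partial\mathcal R[T])^{-1}$.

**Step 3: noise is amplified only locally.** Take points $\pi_i\in\Delta_{x(i)}$, at most four for each site, and coefficients $c_i\in\mathbb C$. We claim that for every $v\in\mathcal B$,

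$$\operatorname{Var}\sum_ic_i\big(\partial T(v)\mathcal LY_1\big)(\pi_i)\le Cs^2\sum_i|c_i|^2B_{x(i)},\qquad B_x=J\int\frac{K(y)^{8b+2}}{\omega(y-z_x)^3}\,dy. \tag{17}$$

Write $\mathcal LY=\int\Phi(y)Y(y)\,dy$ as a Bochner integral in $\mathcal X$. By (5) and (7),

$$|\Phi(y)|_x\le CK(y)^{4b}\omega(y-z_x)^{-3}.$$

The weighted contraction bound shows that $\partial T(v)\Phi(y)$ obeys the same estimate. The sum in (17) equals $\int gY_1$ with $g(y)=\sum_ic_i(\partial T(v)\Phi(y))(\pi_i)$. By Cauchy–Schwarz,

$$|g(y)|^2\le CK(y)^{8b}\sum_i|c_i|^2\omega(y-z_{x(i)})^{-3}.$$

Now (9) gives (17).

**Step 4: removing the nonlinear bias.** Put $v_i=\mathcal LY_i$ and $\bar v=\mathbb Ev_1$. By (9)–(11), (14) and (15),

$$\|v_0-v^*\|\le r^2,\qquad\mathbb E\|v_i-v_0\|^2\le Cr^4,\qquad\|\bar v-v^*\|\le Cs^{1.98}/d.$$

Let $F:\mathcal B\to\mathbb C$ be holomorphic with $|F-F(v^*)|\le Cd$. Define

$$\hat F=\sum_{j=0}^k\frac1{j!}\,\partial^jF(v_0)[v_1-v_0,\dots,v_j-v_0].$$

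We claim that, for a sufficiently large fixed $k$,

$$\mathbb E|\hat F-F(v^*)|^2\le s^2+C\sup_{v\in\mathcal B}\operatorname{Var}\big(\partial F(v)v_1\big). \tag{18}$$

By independence, $\mathbb E\hat F$ is the Taylor polynomial of $F$ about $v_0$, evaluated at $\bar v$. Cauchy's estimates give

$$|\mathbb E\hat F-F(v^*)|\le Cd\,(Cr)^{k+1}+Cd\,\|\bar v-v^*\|/r\le s.$$

For the variance, put $h_l=v_l-v_0$ and $t=r/(8k)$. The $j$-th term is affine in each $v_i$ with $1\le i\le j$. By Cauchy's formula, its linear part is $(j!)^{-1}\prod_{l\ne i}(\|h_l\|/t)$ times an average of unimodular multiples of

$$\partial F\Big(v_0+t\sum_{l\ne i}\gamma_l\frac{h_l}{\|h_l\|}\Big),\qquad|\gamma_l|=1,$$

where $1\le l\le j$. (The term vanishes if one of these $h_l$ does.) All these points lie in $\mathcal B$ and are independent of $v_i$. The $h_l$ are independent, and $\mathbb E\|h_l\|^2\le t^2$. The Efron–Stein inequality thus bounds the variance of the $j$-th term by $j/(j!)^2$ times the supremum in (18). Summing standard deviations proves (18).

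**Step 5: joining the phases.** Orient the edges $e=(x,x')$ of $V$, and put $\pi_e=(a_x,a_{x'})$, $K_e=K_x$ and $B_e=B_x$. Choose real representatives $\vartheta_e$ of $\arg u_0(\pi_e)$ whose oriented sum around every unit square lies in $(-\pi,\pi]$. To do so, choose them freely on a spanning comb and close the squares one at a time. Define

$$\theta_e(v)=\vartheta_e-i\operatorname{Log}\frac{T(v)(\pi_e)}{u_0(\pi_e)}.$$

Modulo $2\pi$, $\operatorname{Re}\theta_e(v^*)$ equals $\arg f(a_x)-\arg f(a_{x'})$. Its sum around a unit square therefore lies in $2\pi\mathbb Z$. By (13) this sum has modulus below $2\pi$, so it is zero. Hence there are real representatives $\alpha_x$ of $\arg f(a_x)$ with

$$\operatorname{Re}\theta_e(v^*)=\alpha_x-\alpha_{x'}.$$

Fix a root $o\in V$, and let $j^x$ be the unit electrical current from $x$ to $o$. It satisfies $|j_e^x|\le1$. Its energy $\sum_e(j_e^x)^2$ is an effective resistance in a square grid of side $\lceil\sqrt d\rceil$, and so is at most $C\log d$ (Lyons & Peres, 2016, Chapter 2). For $z\in\Omega_x$ set

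$$\Theta_x(v)=\sum_ej_e^x\,\theta_e(v),\qquad F_z(v)=\frac{T(v)(z,a_x)}{\sqrt{T(v)(a_x,a_x)}},$$

with the principal square root. Then

$$\operatorname{Re}\Theta_x(v^*)=\alpha_x-\alpha_o,\qquad F_z(v^*)=f(z)e^{-i\alpha_x}.$$

The derivatives of these functionals have the form in (17), with coefficients at most $C|j_e^x|K_e^2$ and $CK_x$, respectively. Since $r\bar K^2\le1$, both satisfy the hypothesis of Step 4. Put $\hat f(z)=e^{i\operatorname{Re}\hat\Theta_x}\hat F_z$. Then

$$|\hat f(z)-e^{-i\alpha_o}f(z)|\le|\hat F_z-F_z(v^*)|+K_x|\hat\Theta_x-\Theta_x(v^*)|.$$

Output the normalization $\hat\psi$ of $P_d\int_\Omega\hat f(z)|\tilde z\rangle\,dz$. The infidelity is the squared distance from $\psi$ to the line $\mathbb C\hat\psi$. Proposition A.2, (17) and (18) therefore give

$$\mathbb E\big[\ell(\hat\psi,\psi)\mid\psi,Y_0\big]\le\frac{Cs^2}d\sum_{x\in V}K_x^2\Big(B_x+\sum_e(j_e^x)^2K_e^4B_e\Big).$$

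The currents are deterministic. By Propositions A.1 and A.3 and Hölder's inequality, each product of $K$'s and $B$'s here has bounded expectation over $\psi$. The risk is thus at most $Cs^2\log d$. □

### A.3 Upper bounds

In the next two proofs we use Proposition A.6 with $\delta/3$ in place of $\delta$. We split the shots into $k+1$ batches of size $n'=\lfloor n/(k+1)\rfloor$ and build one observation from each.

*Proof of Theorem 2.3(a).* Take $\tau=\sigma^2+1$ and $s^2=d^{3/2}/n'$. Put

$$y_\theta=\sqrt2\operatorname{Re}(ye^{-i\theta}),\qquad\kappa(x)=\frac1{2\pi}\int|t|e^{-t^2/2}e^{itx}\,dt.$$

The function $\kappa$ is even, bounded, Lipschitz and square integrable. Writing $\zeta=ite^{i\theta}/\sqrt2$ in (1) gives

$$W(y)=\frac1\pi\int_0^\pi w_y(\theta)\,d\theta,\qquad w_y(\theta)=\int\kappa(x-y_\theta)\,p_{\psi,\theta}(x)\,dx. \tag{19}$$

Let $\varrho=\sqrt d+C_1\sqrt{\log n}$ with $C_1\ge1$ large. From a batch $(\theta_i,X_i)$ form

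$$Y(y)=\mathbf 1_{|y|\le\varrho}\,\frac d{n'}\sum_i\kappa(X_i-y_{\theta_i}).$$

We verify the three conditions in (9).

*Mean.* For $|y|>\varrho$, (4) gives $W(y)\le n^{-3}$. For $|y|\le\varrho$, the $\pi$-periodic function

$$w_y(\theta)=\frac1{2\pi}\int|t|e^{-\tau t^2/2}\langle\psi|e^{itQ_\theta}|\psi\rangle e^{-ity_\theta}\,dt$$

extends analytically to $\theta+i\nu$ for $|\nu|\le1$. Put $Q'=Q_{\theta+\pi/2}$ and $\lambda=t\sinh\nu$. The Weyl relations continue the matrix element to

$$\langle\psi|e^{-\lambda Q'/2}e^{it\cosh\nu\,Q_\theta}e^{-\lambda Q'/2}|\psi\rangle.$$

By (3), its modulus is at most $e^{\lambda^2/4+|\lambda|\sqrt{2d}}$. The continuation of $e^{-ity_\theta}$ has modulus at most $e^{\sqrt2|\lambda|\varrho}$. Since $\sinh^2(1)/4<1/2$, we obtain $|w_y(\theta+i\nu)|\le Ce^{C\varrho^2\nu^2}$.

Averaging over the $N$ phases differs from the integral in (19) only through the Fourier coefficients at nonzero multiples of $2N$. Shift the contour by $\nu=\sqrt{\log n}/\varrho$. The difference is at most $Ce^{C\log n-2N\nu}\le n^{-3}$, by the hypothesis on $N$. Thus $|\mathbb EY-dW|\le dn^{-3}\le s^2/d$.

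*Variance.* We may assume that $g$ is supported in $|y|\le\varrho$. Let $\hat g$ be its planar Fourier transform. The bound $p_{\psi,\theta}\le J/\sqrt d$ and Plancherel's theorem give

$$\operatorname{Var}\int gY\le\frac{CJs^2}N\sum_{j<N}\int t^2e^{-t^2}\big|\hat g(\sqrt2\,te^{ij\pi/N})\big|^2dt.$$

Apply the elementary inequality

$$\frac1N\sum_{j<N}|h(j\pi/N)|^2\le C\int_0^\pi\big(|h|^2+N^{-2}|h'|^2\big)$$

in the angle. In polar coordinates, the variance is then at most $CJs^2(\|\hat g\|_2^2+N^{-2}\|\nabla\hat g\|_2^2)$. This is at most $CJs^2\|g\|_2^2$, since $\|\nabla\hat g\|_2\le C\varrho\|g\|_2$ and $N\ge\varrho$.

*Moments.* Each $Y(y)$ is a sum of independent terms bounded by $Cd/n'\le Cs$, with total variance at most $CJs^2$. Bernstein's inequality gives the last condition in (9).

Proposition A.6 now applies. □

*Proof of Theorem 2.5(a).* Take $\tau=1/\eta+1/2$, $s^2=d/n'$ and $\gamma(y)=\pi^{-1}e^{-|y|^2}$. The outcomes $Z_i$ have density $W_\psi^{\tau-1}$. The field

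$$Y(y)=\frac d{n'}\sum_i\gamma(y-Z_i)$$

has mean $dW$. This mean is a Gaussian average of $|f|^2/\pi$, so it is at most $CK^2$ by (5). Jensen's inequality gives

$$\operatorname{Var}\int gY\le\frac{d^2}{n'}\int(|g|^2*\gamma)\,W_\psi^{\tau-1}=\frac{d^2}{n'}\int|g|^2W\le Cs^2\int|g|^2K^2.$$

Likewise $\operatorname{Var}Y(y)\le Cs^2K(y)^2$, and the summands are bounded by $s^2$. Bernstein's inequality completes the verification of (9), and Proposition A.6 applies. □

*Proof of Theorem 2.6.* Take $\tau=\sigma^2+1$ and $s=d\sup_\theta\mathcal W_1(p_{\phi,\theta},p_{\psi,\theta})$. Since $\kappa$ is Lipschitz, (19) gives $\|dW_\phi^\tau-dW\|_\infty\le Cs$. If $s=0$ the states coincide, and if $s>d^{-1/2}$ the claim is trivial. So assume $0<s\le d^{-1/2}$.

For any fixed $\nu>0$, Proposition A.3 gives $\bar K\le d^\nu$ with probability at least $1-C/d$. For small $\nu$, the first and third conditions of (10) then hold with $Y_0=dW_\phi^\tau$. Steps 1 and 2 of Proposition A.6 are deterministic and use only these two conditions.

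Let $f_\phi=\sqrt d\langle\cdot|\phi\rangle$ and $u_\phi(z,w)=f_\phi(z)\overline{f_\phi(w)}$. By (6), $\sup|f_\phi|^2\le Cd\sup W_\phi^\tau\le C\bar K^2$. So (13) also holds for $\phi$, and $\|u_\phi-u^*\|\le2r^2$. The telescoping identity holds for $u_\phi$ with the same anchors, and so (15) holds for $\phi$ too. Subtracting the two versions of (15) and using the contraction gives

$$\|u_\phi-u^*\|\le C\bar K^{4b}s.$$

The argument of $f_\phi(a_x)/f(a_x)$ therefore changes by at most $C\bar K^{4b+2}s$ across each edge. The grid has diameter at most $C\sqrt d$, and $f_\phi(z)=u_\phi(z,a_x)/\overline{f_\phi(a_x)}$ on $\Omega_x$. Hence, for some real $\alpha$,

$$\sup_\Omega|f_\phi-e^{i\alpha}f|\le C\sqrt d\,\bar K^{4b+3}s.$$

Proposition A.2 gives $\ell(\phi,\psi)\le Cd\bar K^{8b+6}s^2$. Choose $\nu\le\delta/(8b+6)$. □

### A.4 Lower bounds

We use unitary flows that change the phase of $f$ slowly across phase space. Put $M=\lfloor d/4\rfloor$ and $L=\lfloor d^{1/8}\rfloor$. For $j=(k,l)\in\{1,\dots,L\}^2$, define

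$$u_l(t)=\mathbf 1_{[M,2M]}(t)\sin\frac{\pi l(t-M)}M,\qquad A_j=\sum_mu_l(m)|m+k\rangle\langle m|,\qquad H_j=A_j+A_j^*,$$

and put $\lambda_j=k^2+l^2$. The operators $H_j$ act on levels below $0.6d$, and

$$\|H_j\|\le2,\qquad\operatorname{tr}H_j=0,\qquad\operatorname{tr}H_jH_{j'}=M\delta_{jj'},\qquad\|[Q_\theta,H_j]\|^2\le C\lambda_j/d. \tag{20}$$

For the last bound, $[\hat a,A_j]$ is a weighted shift with weights $u_l(m)\sqrt{m+k}-u_l(m-1)\sqrt m$. These are $O((k+l)/\sqrt d)$, because $u_l$ is $Cl/d$-Lipschitz and supported where $m\asymp d$. The same argument applies to $[\hat a^\dagger,A_j]$.

For a given strategy, let $I_j$ be the Fisher information of its outcome along $t\mapsto e^{itH_j}\psi$ at $t=0$, averaged over $\psi$. A dot denotes the derivative along this flow.

**Proposition A.7.** *Every strategy has $I_j\le Cn\lambda_j/d$. Every homodyne strategy has $I_j\le Cn\lambda_j/d^{3/2}$.*

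*Proof.* We drop the index $j$.

*General strategies.* The beam splitter is the isometry $U|m\rangle=\sum_i\sqrt{b_m(i)}\,|i,m-i\rangle$, where $b_m$ is the $\mathrm{Binomial}(m,\eta)$ law. On the discarded mode, put

$$A'=\sum_mu_l\Big(\frac m{1-\eta}\Big)|m+k\rangle\langle m|,\qquad H'=A'+A'^*.$$

A direct calculation gives $\chi^2(b_m\|b_{m+1})=\eta/((1-\eta)(m+1))$. Hence $\|\sqrt{b_m}-\sqrt{b_{m+k}}\|_2\le Ck/\sqrt d$ for $m\ge M$. For $m<d$, with $i\sim b_m$,

$$\|(UA-A'U)|m\rangle\|\le|u_l(m)|\,\big\|\sqrt{b_{m+k}}-\sqrt{b_m}\big\|_2+\Big\|u_l(m)-u_l\Big(\frac{m-i}{1-\eta}\Big)\Big\|_{L^2}\le\frac{C(k+l)}{\sqrt d}.$$

The same bound holds for $UA^*-A'^*U$. There one compares $b_{m-k}$ with $b_m$, and $u_l(m-k)$ with $u_l((m-i-k)/(1-\eta))$, using $k\le\sqrt d$. In each case, different values of $m$ have orthogonal images, since their total photon numbers differ. Therefore

$$\|(UH-H'U)P_d\|^2\le C\lambda/d.$$

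The vector $e^{-itH'}Ue^{itH}\psi$ purifies the lossy state at time $t$. Any measurement on $n$ copies of a pure-state family $\Psi_t$ has Fisher information at most $4n\|\dot\Psi\|^2$ (Braunstein & Caves, 1994). This proves the first claim.

*Homodyne strategies.* By the chain rule for Fisher information,

$$I\le n\,\mathbb E\sup_\theta\int\dot p_{\psi,\theta}^{\,2}/p_{\psi,\theta}.$$

Write $G_x=G_\sigma(Q_\theta-x)$. Cauchy–Schwarz gives $\dot p^2/p\le4\langle H\psi|G_x|H\psi\rangle$. So the integral is always at most $16$. By (3) with cutoff $\lceil0.6d\rceil$, the region $|x|>1.2\sqrt d$ contributes at most $Ce^{-cd}$. Put

$$R_x=iP_d[G_x,H]P_d,\qquad Z_\theta=\int\langle\xi|R_x|\xi\rangle^2dx=\|\xi\|^4\int\dot p_{\psi,\theta}^{\,2}.$$

Proposition A.1 and the independence of $\|\xi\|$ and $\psi$ give

$$I\le Cn\big(d^{-3/2}\,\mathbb E\sup_\theta Z_\theta+e^{-c\sqrt d}\big).$$

It remains to show that $\mathbb E\sup_\theta Z_\theta\le C\lambda$.

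Each $R_x$ is Hermitian and traceless. Plancherel's theorem, (20), and the bound $\|[e^{itQ_\theta},H]\|\le|t|\,\|[Q_\theta,H]\|$ give

$$\Big\|\int R_x^2\,dx\Big\|\le\frac{C\lambda}d,\qquad\mathbb EZ_\theta=\int\operatorname{tr}R_x^2\,dx\le C\lambda. \tag{21}$$

Let $h$ be real with $\|h\|_2=1$, and put $g=h*G_\sigma$ and $B=[Q_\theta,H]$. In the $Q_\theta$ representation, $[g(Q_\theta),H]$ has kernel

$$\frac{g(q)-g(q')}{q-q'}\,B(q,q').$$

The difference quotient is bounded by the uncentered maximal function of $g'$ at $q$, whose $L^2$ norm is at most $C$. The range of $B$ lies in $\mathcal H_d$, so (4) gives $\int|B(q,q')|^2dq'\le C\sqrt d\,\|B\|^2$. Consequently

$$\Big\|\int h(x)R_x\,dx\Big\|_{\mathrm{HS}}^2\le C\lambda/\sqrt d.$$

The positive semidefinite kernel $\operatorname{tr}R_xR_{x'}$ thus has operator norm at most $C\lambda/\sqrt d$ and trace at most $C\lambda$. The Gaussian Poincaré inequality, Wick's formula and (21) now yield

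$$\operatorname{Var}Z_\theta\le C\,\mathbb E\Big\|\int\langle\xi|R_x|\xi\rangle R_x\xi\,dx\Big\|^2\le C\iint\big[(\operatorname{tr}R_xR_{x'})^2+\operatorname{tr}R_x^2R_{x'}^2\big]dx\,dx'\le\frac{C\lambda^2}{\sqrt d}.$$

Since $Z_\theta$ is a Gaussian polynomial of degree four, hypercontractivity gives $\|Z_\theta-\mathbb EZ_\theta\|_{L^{16}}\le C\lambda d^{-1/4}$. The maximum of $Z_\theta$ over $d^4$ equally spaced phases therefore has expectation at most $C\lambda$.

Changing $\theta$ conjugates $P_dG_xP_d$ by $e^{i\theta\hat a^\dagger\hat a}$, and $\int\|P_dG_xP_d\|^2dx\le Cd$. Hence $|\partial_\theta Z_\theta|\le Cd^2\|\xi\|^4$. Passing from the grid to all phases adds at most $C$ to the expectation. □

**Proposition A.8.** *Suppose that a strategy satisfies $I_j\le Cn\lambda_j/E$ for all $j$, for some $E>0$. Then, for $0<\varepsilon\le10^{-6}$,*

$$\mathbb P\big(\ell(\hat\psi,\psi)\le\varepsilon\big)^2\le\frac{C\max\{1,n\varepsilon/E\}}{\log d}.$$

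*Proof.* Call the probability $p$. We may assume $p\ge(\log d)^{-1/2}$.

Let $\Gamma_{jj'}=\langle\psi|H_jH_{j'}|\psi\rangle$. By (20), its mean is $(M/d)\delta_{jj'}$, and $\langle\psi|H_j|\psi\rangle$ has mean zero. All these variables have variance at most $C/d$. By Markov's inequality, outside an event of probability $CL^4/d\le Cd^{-1/2}$,

$$\|\Gamma\|\le1,\qquad\operatorname{Var}_\psi(H_j)\ge1/8\quad\text{for all }j,$$

where $\operatorname{Var}_\psi$ is the quantum variance. Since always $\|\Gamma\|\le4L^2$, we also have $\mathbb E\|\Gamma\|\le C$.

Hold $\hat\psi$ fixed, write $\ell=\ell(\hat\psi,\psi)$, and put $g_j=-\dot\ell$ along the $j$-th flow. Let $v$ be the component of $\hat\psi$ orthogonal to $\psi$. Then $\|v\|^2=\ell$ and $|g_j|\le2|\langle v|H_j\psi\rangle|$, so $\sum_jg_j^2\le4\|\Gamma\|\ell$. The numbers $m_j=\mathbb E[g_j^2\mathbf 1_{\ell\le2\varepsilon}]$ therefore satisfy

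$$\sum_jm_j\le C\varepsilon. \tag{22}$$

We also have $|\dot g_j|\le16$ and

$$-\dot g_j=\langle\hat\psi|[H_j,[H_j,\rho]]|\hat\psi\rangle\ge2\operatorname{Var}_\psi(H_j)-32\sqrt\ell.$$

Outside the exceptional event, this is at least $1/8$ whenever $\ell\le2\varepsilon$.

Fix a smooth $\gamma:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The strategy pulls back to a measurement on the finite-dimensional space $\mathcal H_d^{\otimes n}$. Its outcome thus has a density that is polynomial in $\rho$, with respect to a fixed measure. Let $S_j$ be the score, so that $\mathbb ES_j^2=I_j$. The flow preserves the law of $\psi$. Integrating the derivative of $\gamma(\ell/\varepsilon)g_j$ by parts gives

$$\mathbb E\big[-\gamma(\ell/\varepsilon)\dot g_j\big]=\mathbb E\big[\gamma(\ell/\varepsilon)g_jS_j\big]-\varepsilon^{-1}\mathbb E\big[\gamma'(\ell/\varepsilon)g_j^2\big].$$

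The left side is at least $p/8-Cd^{-1/2}\ge p/16$. The right side is at most $\sqrt{m_jI_j}+Cm_j/\varepsilon$. Hence

$$m_j\ge cp^2\min\{\varepsilon,I_j^{-1}\}\ge\frac{cp^2\varepsilon}{\lambda_j\max\{1,n\varepsilon/E\}}.$$

Finally, $\sum_{k,l\le L}(k^2+l^2)^{-1}\ge c\log d$. Comparison with (22) proves the claim. □

*Proof of Theorems 2.3(b) and 2.5(b).* By Proposition A.7, we may apply Proposition A.8 with $E=d^{3/2}$ and $E=d$, respectively. Take $\varepsilon=c\min\{1,E\log d/n\}$ with $c$ small. For large $d$, the infidelity exceeds $\varepsilon$ with probability at least $1/2$. □

*Proof of Theorem 2.4.* Let $N\ge1$ bound the number of phases used. Taking $c\le1$, the hypothesis forces $\log n\le d$.

We first construct a finite set $\mathcal P$ of densities that approximates every lossy slice within $1/(8n)$ in total variation. By (3), each slice has mass at most $1/(100n)$ outside a fixed interval of length $T=C\sqrt d$. Periodize the slices with period $T$. Their characteristic functions at $t\in(2\pi/T)\mathbb Z$ are bounded by $e^{-\sigma^2t^2/2}$.

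Suppose that two of these characteristic functions agree within $n^{-3}$ at all such $t$ with $|t|\le C\sqrt{\log n}$. Summing the Fourier series shows that the periodizations are within $1/(100n)$ in $L^1$. The slices themselves are then within $1/(8n)$. There are $O(\sqrt{d\log n})$ such frequencies, and each value needs $O(\log n)$ bits. So we may choose $\mathcal P$ with

$$\log|\mathcal P|\le C\sqrt d\,(\log n)^{3/2}.$$

Run the strategy with each slice replaced by its representative in $\mathcal P$. This changes the law of the transcript by at most $1/8$ in total variation. Generate the outcomes by applying quantile functions to independent uniform variables, and condition on these variables and on the strategy's own randomness.

The output is now determined by the representatives at the phases used, listed in order of first use. It therefore takes at most $|\mathcal P|^N$ values as $\psi$ varies. A fixed unit vector has fidelity at least $1/4$ with $\psi$ with probability at most $(3/4)^{d-1}$. For small $c$,

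$$|\mathcal P|^N(3/4)^{d-1}\le1/8.$$

The mean fidelity of the original strategy is thus at most $1/4+1/8+1/8=1/2$. □
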